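# The Cost of Correct Variances in Sign-Symmetric Gaussian Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives lower bounds on how much Gaussian belief propagation must be enlarged to compute correct variances. We study algorithms whose messages are laid out from the graph alone, each message having a fixed parity under sign changes of the variables. Subtraction, division and unlimited iteration are allowed. We ask only for variances correct to within some finite factor on all walk-summable models on the graph, including models with zero edge weights. On every bounded-degree graph, such an algorithm needs as many messages as the sparsest Cholesky factor has entries, up to a polylogarithmic factor. On lattices of any fixed dimension, we determine the trade-off between messages and operations per iteration up to constants. In three dimensions, with $N$ nodes, the optimal number of operations per iteration is $\Theta(N^{5/3})$, and the optimal product of messages and operations is $\Theta(N^{10/3})$.

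## 1 Introduction

We consider the computation of all marginal variances in a Gaussian graphical model. Gaussian elimination does this exactly, but creates interactions between nodes that were not neighbors. Loopy belief propagation (LBP) keeps only a few numbers per edge. When it converges its means are correct, but its variances generally are not [2].

Johnson, Malioutov and Willsky [1] explained the error through walk-sums. A variance is a sum over all self-return walks at a node, and LBP collects only the backtracking ones. They proposed looking for extended algorithms that collect more. Generalized belief propagation [3], linear response [4] and feedback message passing [5] all go beyond LBP by keeping additional messages. We ask how many are needed, and how much arithmetic is needed to update them.

These methods share a symmetry: replacing a variable $x_i$ by $-x_i$ either preserves or negates each message. We prove lower bounds for all algorithms of this kind whose layout depends only on the graph. Suppose that such an algorithm has bounded multiplicative error over all walk-summable models on a connected $N$-node graph, zero edge weights included. Then:

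- On a bounded-degree graph, it has at least as many messages as the best elimination order has matrix entries, up to a factor $O(\log^7N)$.
- On a planar graph, or any graph excluding a fixed minor, one iteration costs as much as the best complete elimination, up to a factor $O(\log^3N)$.
- On the $d$-dimensional lattice, $d\ge2$, one iteration takes $\Omega(N^{2-1/d})$ operations. For $d\ge3$, saving messages forces more operations, and we give exact algorithms along the whole trade-off curve.

The closest earlier bounds concern the choice of an elimination order. Hoffman, Martin and Rose [6] showed that nested dissection [7] is an optimal order on the planar lattice, up to constants. Agrawal, Klein and Ravi [8] proved its near-optimality among orders on bounded-degree graphs. Our bounds also cover iterative and approximate algorithms that perform no elimination. The graph-cover obstruction of [9] applies to algorithms that cannot distinguish a graph from its covers, whereas ours may use the global structure of the graph. Our counting follows the tradition of bounds for shortest-path algorithms [10] and semiring computations [11], where one limits how much of the answer a single product can generate. Here symmetry takes the place of the ban on subtraction.

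## 2 Preliminaries

Let $\mathcal G=(V,\mathcal E)$ be a connected graph with $N\ge2$ nodes. A *model on* $\mathcal G$ is a Gaussian distribution with normalized information matrix $J=I-R$, where $R=(\rho_{ij})$ is symmetric and $\rho_{ij}=0$ unless $\{i,j\}\in\mathcal E$. As in [1], the weight of an edge may be zero.

Let $\bar R=(|\rho_{ij}|)$, and let $\varrho$ denote spectral radius. The model is *walk-summable* if $\varrho(\bar R)<1$. The covariance is then $P=\sum_{l\ge0}R^l$. Thus $P_{ij}$ is the absolutely convergent sum, over walks from $i$ to $j$, of the product of the edge weights along the walk.

The *lattice* of side $k$ has nodes $\{1,\dots,k\}^d$ and nearest-neighbor edges. Constants in statements about lattices may depend on $d$. We write $\oplus$ for symmetric difference. The *boundary* $\partial F$ of an edge set $F$ is the set of nodes of odd degree in $F$, so that $\partial(F_1\oplus F_2)=\partial F_1\oplus\partial F_2$.

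**Gaussian Elimination** Eliminating a node $v$ joins its remaining neighbors $N_v$ into a clique and updates the current information matrix by

$$\hat J_{ij}\leftarrow\hat J_{ij}-\hat J_{iv}\hat J_{vj}/\hat J_{vv},\qquad i,j\in N_v. \tag{1}$$

Put $a_{vj}=-\hat J_{vj}/\hat J_{vv}$. A pass in reverse order then gives all variances [12]:

$$P_{vi}=\sum_{j\in N_v}a_{vj}P_{ji}\quad(i\in N_v),\qquad P_{vv}=\hat J_{vv}^{-1}+\sum_{j\in N_v}a_{vj}P_{jv}. \tag{2}$$

Minimizing over elimination orders, we define

$$\operatorname{fill}(\mathcal G)=\min\sum_v(|N_v|+1),\qquad \operatorname{work}(\mathcal G)=\min\sum_v(|N_v|+1)^2 .$$

The first is the number of entries in the sparsest Cholesky factor. The second is the least number of operations in (1) and (2), up to a constant.

**Treewidth** We use three published facts.

- **(F1)** A graph of treewidth $w$ has a nonempty set of at most $w+1$ nodes whose removal leaves components with at most half the nodes each [13].
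- **(F2)** For an absolute $c>0$, a graph of treewidth $w\ge2$ has a set $W$ of at least $cw$ nodes with the following property. One can simultaneously send $c/(w\log w)$ units of flow between every pair in $W$, with at most one unit through each node. This follows from the flow–cut theorem of [14]; see [15, Section 3].
- **(F3)** For each graph $H$ there are $c,D>0$ such that every $H$-minor-free graph with $n$ nodes has at most $Dn$ edges [16]. If its treewidth is $w$, it contains a planar lattice of side at least $cw$ as a minor [17].

## 3 Sign-Symmetric Message Passing

In this section we define the class of algorithms and reduce their accuracy to a condition on cycles.

A *scheme* on $\mathcal G$ is a finite program acting on real registers, which we call *messages*. Each message $a$ has a fixed *parity* $T_a\subseteq V$, to be read as the set of variables whose sign change negates it. A message is *even* if $T_a=\emptyset$. The weight $\rho_{ij}$ is supplied in a message of parity $\{i,j\}$, and all other messages start at zero. Each instruction names its messages explicitly and has one of these forms:

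1. Set an even message to any function of the even messages, or branch or halt according to their values.
2. Set $a\leftarrow b\pm c$, where $T_a=T_b=T_c$.
3. Set $a\leftarrow bc$ or $a\leftarrow b/c$, where $T_a=T_b\oplus T_c$.

Let $M$ be the number of messages, inputs included, and let $S$ be the number of instructions of the third form. For an algorithm that repeats a fixed sweep of updates, $S$ is at most the number of operations in one iteration.

Each node has an even output message. The scheme is *reliable* if there is a finite $\kappa$ such that, on every walk-summable model on $\mathcal G$, it never divides by zero and the output at each node $i$ eventually stays in $[P_{ii}/\kappa,\kappa P_{ii}]$. The constant $\kappa$ may depend on $\mathcal G$. A reliable scheme is *exact* if its outputs converge to the variances.

*Example 1.* The variance updates of LBP form a scheme in which all messages except the inputs are even. Equations (1) and (2) form an exact scheme when the entry with indices $i,j$ has parity $\{i\}\oplus\{j\}$, with one scratch message for each parity. Hence $M=O(\operatorname{fill}(\mathcal G))$ and $S=O(\operatorname{work}(\mathcal G))$ are each attainable. The same assignment of parities covers matrix sums, products and inverses computed by the usual formulas. It therefore covers the Gaussian variance computations of [3, 4, 5], when regions or feedback nodes are chosen from the graph.

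The tree recursions of [1] use only sums, products and geometric series. For exact calculations of that kind, the symmetry is automatic.

**Proposition 1 (Walk-sum calculations are schemes)** *Suppose a straight-line program computes all variances as power series in the edge weights. Suppose it uses only non-negative constants, sums, products, and the operation $a\mapsto1/(1-a)$ on series with constant term less than one. Then it gives an exact scheme with $S$ at most its number of products.*

*Proof.* Remove all series that are zero or unused. Every remaining series $g$ satisfies $c\,m\,g\le P_{ii}$ coefficientwise, for some node $i$, constant $c>0$ and monomial $m$. This follows by induction backward from the outputs, since all coefficients are non-negative.

Define the boundary of a monomial to be that of its set of edges with odd exponent. Every monomial of $P_{ii}$ has empty boundary. Hence all monomials of $g$ have the same boundary as $m$, and we take this as the parity of $g$. Sums and products then obey the rules for schemes. The series $1/(1-a)$ contains a constant term and every monomial of $a$, so both it and $a$ are even.

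Given a walk-summable model, increase its absolute edge weights slightly so that all are positive and walk-summability is retained. The inequality above shows that every $g$ converges at these weights. It therefore converges absolutely in the given model, and the numerical calculation is valid. $\diamond$

*Patterns.* A *pattern* $(\mathcal T,\Pi)$ on a graph consists of a family $\mathcal T$ of nonempty node sets that includes every edge, and a family $\Pi$ of unordered pairs $(T_1,T_2)$ from $\mathcal T$ with $T_1\oplus T_2\in\mathcal T\cup\{\emptyset\}$. A scheme gives a pattern: take its nonempty parities, and the pairs of nonempty parities that it multiplies or divides. Then

$$|\mathcal T|\le M,\qquad|\Pi|\le S. \tag{3}$$

Let $C$ be a simple cycle. Its *derivable* edge sets are generated as follows. The empty set and each single edge of $C$ are derivable. If $F_1,F_2$ are derivable and $(\partial F_1,\partial F_2)\in\Pi$, then $F_1\oplus F_2$ is derivable.

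The pattern *resolves* $C$ if two derivable sets are complements in $C$. Two edge sets of a cycle have the same boundary exactly when they are equal or complementary. In an unresolved cycle, a derivable set is therefore determined by its boundary.

**Proposition 2 (Every cycle must be resolved)** *The pattern of a reliable scheme resolves every cycle of $\mathcal G$.*

*Proof.* Suppose $C$ is unresolved, and fix an edge $e$ of $C$. For $0<\rho<1/2$, let $R^+$ have weight $\rho$ on $C$ and zero elsewhere. Obtain $R^-$ by negating the weight of $e$. Both models have $\varrho(\bar R)=2\rho<1$.

Run the scheme on both models. We claim that the runs execute the same instructions, and that the two values $a^\pm$ of each message satisfy one of the following:

- $a^+=a^-=0$;
- $T_a=\partial F$ for a derivable $F$, and $a^-=(-1)^{|F\cap\{e\}|}a^+$.

This holds initially. It implies that even messages agree, because the only derivable set with empty boundary is $\emptyset$. Instructions of the first form therefore preserve the claim.

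In a sum or difference of nonzero operands, both operands have the same set $F$, by uniqueness. In a product or quotient of nonzero operands, the result corresponds to $F_b\oplus F_c$. This set is derivable, either by the rule for $\Pi$ or because one of $F_b,F_c$ is empty. The cases with a zero operand are immediate, since divisors are nonzero. This proves the claim, so the two runs have identical outputs.

Now take a node $i$ of $C$. The constant eigenvector on $C$ gives $P^+_{ii}\ge1/(|C|(1-2\rho))$, which diverges as $\rho\uparrow1/2$. At $\rho=1/2$, the quadratic form of $I-R^-$ on $C$ is

$$\tfrac12(x_u+x_v)^2+\tfrac12\sum_{\{j,j'\}\in C\setminus e}(x_j-x_{j'})^2,\qquad e=\{u,v\}.$$

This is positive definite, so $P^-_{ii}$ stays bounded. For $\rho$ close to $1/2$ the ratio of the variances exceeds $\kappa^2$, contradicting reliability. $\diamond$

*Example 2.* To resolve a triangle, $\Pi$ must contain a pair of two different edges of that triangle. The pair determines the triangle. Hence $S\ge\binom N3$ on the complete graph, matching elimination up to a constant.

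This example also shows why we need our assumptions. Strassen's algorithm [18], which adds entries of different parities, inverts $J$ in $o(N^3)$ operations. If all edge weights were promised to be nonzero, one could multiply each by the weights along two spanning-tree paths to make it even, and then compute with even quantities only.

**Proposition 3 (Passing to minors)** *Suppose $(\mathcal T,\Pi)$ resolves every cycle of $\mathcal G$, and $\mathcal G'$ is a minor of the subgraph induced by $X\subseteq V$. Then some pattern $(\mathcal T',\Pi')$ resolves every cycle of $\mathcal G'$, with $|\mathcal T'|$ and $|\Pi'|$ at most the numbers of members of $\mathcal T$ and $\Pi$ supported in $X$.*

*Proof.* The nodes of $\mathcal G'$ correspond to disjoint connected sets in $X$, called branch sets. For $T$ contained in their union, let $\pi(T)$ be the set of branch sets that meet $T$ in an odd number of nodes. Form $\mathcal T'$ and $\Pi'$ by applying $\pi$, discarding empty sets and pairs containing an empty set.

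Lift a cycle $C'$ of $\mathcal G'$ to a cycle $C$ by inserting paths within branch sets. Deleting the inserted edges maps $F\subseteq C$ to a set $F'\subseteq C'$ with $\partial F'=\pi(\partial F)$. This map respects $\oplus$ and complements.

Suppose $C'$ is unresolved. Induction shows that derivable sets map to derivable sets. Indeed, when a pair has been discarded, one operand maps to a derivable set with empty boundary, which must be $\emptyset$. Two complementary derivable sets in $C$ now resolve $C'$, a contradiction. $\diamond$

## 4 Recursive Walk-Sum Calculations on Lattices

In this section we construct the schemes that will match our lower bounds. For $d=2$, nested dissection [7] already gives $O(k^2\log k)$ messages and $O(k^3)$ operations. For $d\ge3$ we stop eliminating at a chosen scale and collect the remaining walks iteratively. The iterative part is a recursive form of the feedback idea of [5].

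**Proposition 4 (Exact schemes on lattices)** *Let $d\ge3$ and $1\le t\le k$. The lattice of side $k$ has an exact scheme with $O(k^{2d-1}/t)$ messages that repeats a sweep of $O(k^{2d-1}t^{d-2})$ arithmetic operations.*

*Proof.* By padding with zero weights and changing $k,t$ by constant factors, assume that $k+1$ and $t$ are powers of two with $2\le t\le k+1$. Added nodes can be omitted from the parities.

Remove the nodes on the $d$ middle hyperplanes of the lattice, one at a time, and recurse on the resulting cubes. Let $U$ be the set of nodes removed before the cubes have side $t-1$. Then $|U|=O(k^d/t)$.

First eliminate $V\setminus U$ in reverse order of removal. A cube of side $s$ contributes $O(s^{d-1})$ nodes, each with $O(s^{d-1})$ neighbors when eliminated. Summing over dyadic $s\le t$ gives $O(k^dt^{d-2})$ entries and $O(k^dt^{2d-3})$ operations. Both are within the stated bounds.

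The remaining matrix is $I-R_U$, where $(R_U)_{ij}$ sums the walks of positive length from $i$ to $j$ whose interior avoids $U$. Regard $R_U$ as a weighted graph on $U$, with self-loops and with the edges created by elimination. Its walk-sums converge absolutely, since they regroup walks of the original model.

For $v\in U$, let $U_v$ consist of the nodes of $U$ that lie in the cube being divided when $v$ is removed and have not been removed before $v$. Each node belongs to $O(k^{d-1})$ of these sets. Keep $y^v_v=1$ and iterate

$$y_i^v\leftarrow\sum_{j\in U_v}(R_U)_{ij}y_j^v\quad(i\in U_v\setminus v),\qquad g_v\leftarrow1+g_v\sum_{j\in U_v}(R_U)_{vj}y_j^v. \tag{4}$$

Then $y_i^v$ converges to the sum over walks in $U_v$ from $v$ to $i$ that do not revisit $v$. The multiplier of $g_v$ converges to the single-revisit self-return walk-sum at $v$, whose absolute value is less than one. Hence $g_v$ converges to the full self-return walk-sum at $v$ in $U_v$.

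A walk on $U$ stays in $U_v$, where $v$ is its earliest removed node, because no edge of $R_U$ crosses the hyperplanes surrounding that cube. Splitting the walk at its first and last visits to $v$ gives, in the limit,

$$P_{ij}=\sum_{v:\ i,j\in U_v}y_i^v\,g_v\,y_j^v. \tag{5}$$

In each sweep, evaluate (5) on the diagonal and on the edges of $R_U$. Then apply (2) to obtain the remaining variances.

Give $y_i^v$ parity $\{i\}\oplus\{v\}$ and make $g_v$ even. These are $O(|U|k^{d-1})$ messages. Each of the $O(k^dt^{d-2})$ entries of $R_U$ accounts for $O(k^{d-1})$ operations in (4) and (5). $\diamond$

## 5 Lower Bounds for Reliable Schemes

We now choose cycles at random and show that any one parity, or pair of parities, is rarely useful in resolving them. We treat lattices first, where the bounds are sharp, and then general graphs.

### 5.1 Lattices

A derivation can work its way around a long cycle in a few large steps or in many small ones. Small steps require many intermediate parities. Large steps require products that are useful for very few cycles. This leads to our first main result.

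**Proposition 5 (Messages and operations on lattices)** *Fix $d\ge2$ and let $k\ge132$. Every pattern that resolves all cycles of the lattice of side $k$ satisfies*

$$|\mathcal T|=\Omega(k^{2d-2}),\qquad|\Pi|=\Omega(k^{2d-1}),\qquad|\Pi|\,|\mathcal T|^{d-2}=\Omega\big(k^{(2d-1)(d-1)}\big). \tag{6}$$

*If $d=2$, then also $|\mathcal T|=\Omega(k^2\log k)$. For every reliable scheme, the same bounds hold with $M$ and $S$ in place of $|\mathcal T|$ and $|\Pi|$.*

*Proof.* The last sentence follows from Proposition 2 and (3). We prove the rest in five steps.

*A cylinder.* Put $\ell=\lfloor k/132\rfloor$ and $L=128\ell$. A lattice of side $132\ell$ contains the cylinder $\mathbb Z_L\times\{0,\dots,\ell\}^{d-1}$ as a minor. To see this, translate coordinates and take the disjoint perimeters of the rectangles

$$[-y,\,L+1+y]\times[-\ell-y,\,y],\qquad0\le y\le\ell.$$

On each, keep the nodes $(1,y),\dots,(L,y)$ and contract the others onto $(L,y)$. Do this for every value of the remaining $d-2$ coordinates in $\{0,\dots,\ell\}$. By Proposition 3 we may work on the cylinder.

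A *column* is the set of nodes with a given first coordinate. Distances below are cyclic distances between columns. A node set is *wide* if two of its nodes are more than $4\ell$ apart.

*A random cycle.* At each of the 128 multiples of $\ell$, choose an independent uniform value in $[0,\ell]^{d-1}$. Interpolate linearly around $\mathbb Z_L$ to obtain a function $f$. From $(z,\lfloor f(z)\rfloor)$, take the horizontal edge to column $z+1$, followed by a shortest path within that column to $(z+1,\lfloor f(z+1)\rfloor)$. This defines a simple cycle $C$, and each of its nodes $(z,y)$ satisfies $\|y-f(z)\|_\infty\le2$.

Suppose the nodes $u,v$ are more than $4\ell$ apart, and $u'$ is at distance at least $t\ge1$ from both. We claim that

$$\Pr(u,v\in C)=O\big(\ell^{-2(d-1)}\big),\qquad\Pr(u,v,u'\in C)=O\big((\ell^2t)^{-(d-1)}\big). \tag{7}$$

The $d-1$ coordinates of $f$ are independent, so consider one of them. Its value at any column has density at most $2/\ell$.

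For two columns at distance $t'\ge1$ in the same or adjacent interpolation intervals, the joint density is at most $4/(\ell t')$. It suffices to find a $2\times2$ minor of the interpolation coefficients of absolute value at least $t'/(4\ell)$. In a single interval the determinant is $t'/\ell$. In adjacent intervals the coefficient rows are $(\alpha,1-\alpha,0)$ and $(0,1-\beta,\beta)$, with $\alpha+\beta=t'/\ell$. The largest of the minors $\alpha(1-\beta)$, $\alpha\beta$, $(1-\alpha)\beta$ is at least $\max(\alpha,\beta)/2$, as required.

The intervals of $u$ and $v$ share no endpoint, and that of $u'$ shares an endpoint with at most one of them. Independence and $t\le64\ell$ now give (7).

*Progress made by one product.* Let $\mu(F)$ count the horizontal edges in $F\subseteq C$, so $\mu(C)=L$. Choose $x$ uniformly in $[L/8,L/4)$, independently of $C$. Since $C$ is resolved, some derivable set has $\mu\ge L/2$. The first set in its derivation with $\mu>x$ is a set $F=F_1\oplus F_2$ satisfying

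$$\max\{\mu(F_1),\mu(F_2)\}\le x<\mu(F)<L/2. \tag{8}$$

When (8) holds, we say that the pair $(T_1,T_2)=(\partial F_1,\partial F_2)$ *serves* $(C,x)$. Thus some pair in $\Pi$ always serves. Given $C$, each of $F_1,F_2,F$ is determined by its boundary, since it has $\mu<L/2$.

Two consecutive horizontal edges are both in an edge set, or both outside it, unless the column between them meets its boundary. If $\partial F$ were not wide, it would follow that $\mu(F)\le8\ell$ or $\mu(F)\ge L-8\ell$. Both contradict (8). Hence $T_1\oplus T_2$ is wide.

For each pair in $\Pi$ with $T_1\oplus T_2$ wide, fix two nodes $u,v$ witnessing this. The *scale* of the pair is the largest distance $t$ from a node of $T_1\cup T_2$ to the set $\{u,v\}$. It does not depend on $C$. If the pair serves, then

$$\mu(F)-\max\{\mu(F_1),\mu(F_2)\}\le4t. \tag{9}$$

For $t\ge L/16$ this is immediate, since the left side is less than $L/4$. Otherwise, remove the at most $4t$ horizontal edges lying within distance $t$ of $u$ or $v$. The others form at most two runs, and each of $F_1,F_2$ contains either all or none of each run. The longer run has more than $L/4$ edges, so it is in neither. If $F$ contains the shorter run, then so does $F_1$ or $F_2$. This proves (9). In particular, a serving pair has scale at least one.

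*Counting.* Every $C$ contains a wide member of $\mathcal T$. By (7), there are $\Omega(\ell^{2d-2})$ wide members, which is the first bound in (6).

A pair of scale $t$ serves only if $T_1\cup T_2$ lies on $C$ and $x$ lies in an interval of length at most $4t$ determined by $C$. By (7), this has probability

$$O\big((\ell^2t)^{-(d-1)}\,t/\ell\big)=O\big(\ell^{-(2d-1)}t^{-(d-2)}\big). \tag{10}$$

Since $t\ge1$, a union bound gives the second bound in (6).

Next fix $\tau>0$. If a pair of scale at most $\tau$ serves, then a wide member of $\mathcal T$ lies on $C$, and $x$ is within $4\tau$ of the value $\mu(F)$ determined by that member. For each member, this has probability $O(\ell^{-(2d-1)}\tau)$. Using (10) for the larger scales, we obtain

$$\tau|\mathcal T|+\tau^{-(d-2)}|\Pi|\ge c\,\ell^{2d-1}$$

for a constant $c>0$. The choice $\tau=c\,\ell^{2d-1}/(2|\mathcal T|)$ gives the third bound.

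*The logarithm in two dimensions.* In our construction, branch sets more than $4\ell$ columns apart are at $\ell_\infty$-distance at least $\ell$ in the lattice. Hence, for any integer $\ell\ge1$, every square of side $132\ell$ contains $\Omega(\ell^2)$ members of the original $\mathcal T$ with $\ell_\infty$-diameter in $[\ell,132\ell)$. Packing disjoint squares gives $\Omega(k^2)$ such members whenever $132\ell\le k$. Summing over $\ell=1,132,132^2,\dots$ gives $\Omega(k^2\log k)$. $\diamond$

Nested dissection for $d=2$, and Proposition 4 for $d\ge3$, show that all these bounds are sharp.

*Example 3.* On the three-dimensional lattice, LBP uses $O(N)$ messages and $O(N)$ operations per iteration. A reliable scheme must have

$$M=\Omega(N^{4/3}),\qquad S=\Omega(N^{5/3}),\qquad MS=\Omega(N^{10/3}),$$

and exact schemes attain every point on this boundary up to constants. In particular, a reliable scheme with only the $O(N^{4/3})$ messages of nested dissection needs $\Omega(N^2)$ operations in a single iteration. This is the cost of the entire elimination.

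### 5.2 General graphs

Without the geometry of a lattice, we obtain random cycles from the flow in (F2).

**Proposition 6 (Messages and treewidth)** *A pattern that resolves every cycle of a connected graph of treewidth $w\ge2$ has $|\mathcal T|=\Omega(w^2/\log^5w)$.*

*Proof.* Choose two independent uniform nodes of $W$, and then a path between them in proportion to the flow in (F2). If the nodes coincide, use the trivial path. Each node of the graph lies on this path with probability at most $p=c_1\log w/w$, for an absolute constant $c_1$.

Let $h=\lceil2\log_2w\rceil$ and $r=8(h+1)$, and let $n$ be the number of nodes. Since $\mathcal T$ includes the edges, $|\mathcal T|\ge n-1$. We may therefore assume that $n<w^2$ and $n\le1/(2r^2p^2)$.

Choose independent uniform nodes $\xi_a\in W$ for $a\in\mathbb Z_r$. Given these, choose independent flow paths $A_a$ from $\xi_a$ to $\xi_{a+1}$. Paths whose indices have cyclic distance at least two are independent. With probability at least $1-r^2np^2\ge1/2$, every two such paths are disjoint. Assume for the moment that this occurs.

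*Some parity is spread out.* Label each visited node by the index of a path containing it. All labels on $A_a$ lie in $\{a-1,a,a+1\}$. Map each visited edge to the shorter arc between the labels of its endpoints in the ring $\mathbb Z_r$. Extend this to a map $\theta$ on edge sets by addition modulo two. The boundary of $\theta(F)$ consists of the labels that occur an odd number of times in $\partial F$.

Let $\eta_a$ be the arc from the label of $\xi_a$, which is $a-1$ or $a$, to $a$. Then $\theta(A_a)$ is the sum of $\eta_a$, the ring edge $\{a,a+1\}$, and $\eta_{a+1}$. Hence $\theta(\bigoplus_aA_a)$ is the whole ring. The set $\bigoplus_aA_a$ is an edge-disjoint union of simple cycles, each mapping to either $\emptyset$ or the whole ring. Choose a cycle $C$ that maps to the whole ring.

Since $C$ is resolved, some derivable set has an image with at least $r/2$ edges. A single edge has an image with at most two. The first set $F$ in this derivation whose image has more than $r/4$ edges therefore satisfies $r/4<|\theta(F)|\le r/2$. Consequently, the labels of $T=\partial F\in\mathcal T$ cannot all lie within distance $r/8=h+1$ of one index. A node belongs only to paths whose indices are within one of its label. Writing $|a-b|$ for cyclic distance, we conclude that

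$$T\subseteq\bigcup_bA_b,\qquad\text{and}\qquad T\not\subseteq\bigcup_{|b-a|\le h}A_b\quad\text{for every }a. \tag{11}$$

Thus, with probability at least $1/2$, some $T\in\mathcal T$ satisfies (11).

*A fixed parity is rarely spread out.* Drop the disjointness assumption, and fix $T\in\mathcal T$ and $u\in T$. Put

$$T_{a,j}=T\setminus\bigcup_{|b-a|\le j}A_b.$$

If (11) holds, then $u\in A_a$ for some $a$, and $1\le|T_{a,h}|\le|T_{a,0}|<2^h$. So there is a $j<h$ with $|T_{a,j+1}|\ge|T_{a,j}|/2>0$. For this $j$, at least half of the nonempty set $T_{a,j}$ lies on paths $A_b$ with $|b-a|\ge j+2$.

Fix $a,j$ and condition on all paths with $|b-a|\le j$. This determines $T_{a,j}$ and the event $u\in A_a$, which has probability at most $p$. Each path with $|b-a|\ge j+2$ is independent of the conditioning. The expected fraction of $T_{a,j}$ on these paths is at most $rp$. By Markov's inequality, the fraction reaches one half with probability at most $2rp$.

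Summing over $a$ and $j$, the probability of (11) is at most $rh\cdot p\cdot2rp\le r^3p^2$. Hence $|\mathcal T|\ge1/(2r^3p^2)$. $\diamond$

By Proposition 3, bounds for disjoint subgraphs add. Combining this with a nested-dissection comparison in the manner of [8] gives our second main result.

**Proposition 7 (Near-optimality of elimination)** *Consider a reliable scheme on $\mathcal G$.*

*(i) If $\mathcal G$ has bounded degree or excludes a fixed minor, then $\operatorname{fill}(\mathcal G)=O(M\log^7N)$.*

*(ii) If $\mathcal G$ excludes a fixed minor, then $\operatorname{work}(\mathcal G)=O((S+N)\log^3N)$.*

*The constants depend only on the degree bound or the excluded minor.*

*Proof.* Apply (F1) to $\mathcal G$ and recursively to the remaining components. There are $h=O(\log N)$ levels of pieces. A piece $X$ has a separator of size $s_X$, where $1\le s_X\le\operatorname{tw}(X)+1$.

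Pieces on one level are connected and disjoint. Propositions 2, 3 and 6, together with $M\ge N-1$, give

$$\sum_{X\text{ on one level}}s_X^2=O(M\log^5N). \tag{12}$$

If $\mathcal G$ excludes a fixed minor, then (F3) and Propositions 2, 3 and 5 give

$$\sum_{X\text{ on one level}}s_X^3=O(S+N). \tag{13}$$

In both sums, the pieces of bounded treewidth contribute $O(N)$.

Eliminate the separators from the deepest level upward. For a proper ancestor $Y$ of $X$, let $b_{XY}\le s_Y$ count the nodes of $Y$'s separator that are adjacent to $X$. Each node $v$ of $X$'s separator has $|N_v|+1\le s_X+\sum_Yb_{XY}$. For $q\in\{1,2\}$, convexity and the inequality $sb^q\le s^{q+1}+b^{q+1}$ yield

$$\sum_v(|N_v|+1)^q\le h^{q-1}\sum_X\Big(h\,s_X^{q+1}+\sum_Yb_{XY}^{q+1}\Big). \tag{14}$$

There is a constant $D$ such that any $m$ descendants of $Y$ on one level satisfy $\sum_Xb_{XY}\le D(s_Y+m)$. With bounded degree this is immediate. With an excluded minor, contract those descendants and apply the edge bound in (F3).

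Apply this inequality to the descendants on one level that have $b_{XY}>2D$. Their values $b_{XY}$ sum to at most $2Ds_Y$, so their $(q+1)$st powers sum to at most $2Ds_Y^{q+1}$. Every other descendant has $b_{XY}^{q+1}=O(s_X^{q+1})$. The right side of (14) is therefore $O(h^q\sum_Xs_X^{q+1})$. Summing (12) or (13) over the $h$ levels proves (i) and (ii). $\diamond$

For a bounded-degree expander, the treewidth is proportional to $N$. Proposition 6 then gives $M=\Omega(N^2/\log^5N)$. Although only $N$ variances are requested, a reliable scheme needs nearly as many messages as the full covariance matrix has entries.

## 6 Conclusion

We have bounded the cost of extending LBP within the class of sign-symmetric schemes laid out from the graph. Any finite approximation factor over all walk-summable models requires as many messages as exact inference, up to constants on lattices and polylogarithmic factors on bounded-degree graphs. On lattices, the same is true of the entire trade-off with operations per iteration.

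We have not determined the optimal number of operations per iteration on every graph. Nor have we determined the total cost of a terminating scheme on the three-dimensional lattice, where the sweep of Proposition 4 must be repeated. The bounds also point to where cheaper methods may be found: these must combine quantities of different parity, reuse messages for different parities, or adapt their layout to the edge weights.
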